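# HOW FAR THE MULTI-LEVEL ALGORITHM CONTINUES AN ANALYTIC SIGNAL INTO A GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the multi-level Landweber and conjugate gradient algorithms of Scherzer and Strohmer, started at zero and given the exact truncation errors, to signals whose spectral tail beyond frequency $N$ decays like $e^{-aN}$. The samples lie in a closed union $E\subset\mathbb R^d$ of balls of fixed radius, and become dense in $E$ at a polylogarithmic rate as the noise tends to zero. We show that the algorithms continue the signal up to a sharp depth outside $E$. Below this depth they converge at a Hölder rate. On any ball beyond it they fail to converge to the signal, even weakly. This happens for every such signal if the first level is large, and for an $L^2$-dense set of such signals if the parameters are fixed. With the Landweber stopping rule the critical distance from a straight edge is $2a/\pi$, and the critical radius of a spherical hole is $a$. The original conjugate gradient stopping rule halves both numbers. For a half-line, an interval and a single gap in $\mathbb R$ we also prove that the Hölder exponents are sharp.

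## 1 Introduction

We consider the recovery of a signal $x_*$ on $\mathbb R^d$ from noisy samples

$$y_j^\delta=x_*(t_j)+\delta_j,\qquad t_j\in E, \tag{1.1}$$

where the sampling points fill a closed set $E$ and leave out its complement.

For signals of unknown bandwidth, Scherzer and Strohmer [15] proposed to iterate in the spaces $\mathcal B_N$ of functions of bandwidth $N$, for increasing $N$. Each level starts from the result of the previous one. It ends by a discrepancy principle that takes the truncation error $\|x_*-P_Nx_*\|$ into account, where $P_N$ is the orthogonal projector onto $\mathcal B_N$. Their convergence theorems assume that $x_*$ is band-limited. Related multi-level methods are studied in [2, 14, 17].

One application named in [15] is to potential fields. These are not band-limited, but typically satisfy

$$\varepsilon_N:=\|x_*-P_Nx_*\|=e^{-aN+o(N)},\qquad 0<a<\infty. \tag{1.2}$$

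We then say that $x_*$ has *decay rate* $a$. Such a signal is analytic, so its values on a ball determine it everywhere. As the noise decreases, the algorithm passes through more and more levels, each of which inherits an extrapolation from the one before. One might expect it to advance through a gap like analytic continuation along a chain of discs. How far does it get?

The answer is given by a continuous *depth function* $D$, which depends only on $E$. Put $\alpha=a$ if the Landweber stopping rule of [15] is used, and $\alpha=a/2$ if the conjugate gradient rule is used. Under the assumptions of Section 2 on $E$ and the sampling density, we prove the following for either iteration, with zero initial guess and exact $\varepsilon_N$.

- On $\{D<\alpha\}$ the output converges to $x_*$, locally uniformly and at a Hölder rate in the noise level (Theorem 3.3).
- On $\{D>\alpha\}$ all levels above $n$ together change a smooth local average of the output by only $O(n^{-p})$, for every $p$. On any ball in this set, every signal of decay rate $a$ is reconstructed incorrectly for all but finitely many choices of the first level (Theorem 4.3).
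- For fixed parameters, every such signal has an arbitrarily small band-limited perturbation that is reconstructed incorrectly on the given ball (Theorem 4.4).

We do not claim failure for every signal and every choice of parameters simultaneously, and we make no assertion on $\{D=\alpha\}$.

The closest earlier results concern extrapolation from a single space. Landau [10] studied how far a bounded band-limited function can be extrapolated from inexact samples. Demanet and Townsend [3] and Batenkov, Demanet and Mhaskar [1] obtained Hölder rates for least squares polynomial extrapolation with a suitably chosen degree. Trefethen [18] quantified the loss of accuracy along a strip, where the chain of discs retains a positive Hölder exponent at every distance. Our convergence theorem belongs to this circle of ideas. The main new point is the converse: an unbounded number of warm-started levels reaches no farther than the estimate for the last level guarantees. Specially constructed counterexamples to convergence are known for projection methods [9] and multiscale decompositions [13]. Here the operator is plain sampling, and the region of failure is determined exactly.

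Section 2 states the algorithms and proves an energy estimate. Section 3 introduces the depth function and proves convergence. Section 4 treats the region beyond the critical depth. In Section 5 we compute the depth for half-spaces, balls and holes, and show that the rates are sharp.

## 2 The multi-level algorithms for sampling sets with gaps

Signals are real-valued, $\|\cdot\|$ denotes a Hilbert space norm, and $\|\cdot\|_\infty$ is the supremum on $\mathbb R^d$. The space $\mathcal B_N\subset L^2(\mathbb R^d)$ consists of the functions with spectrum in $\{|\omega|\le N\}$.

Let $\mathcal E_N$ be the space of entire functions on $\mathbb C^d$ with $|f(z)|\le Ce^{N|\operatorname{Im}z|}$. We use the standard facts that one may take $C=\|f\|_\infty$, that $\mathcal B_N$ consists of the real square integrable elements of $\mathcal E_N$, and that $\|f\|_\infty\le C_dN^{d/2}\|f\|$ on $\mathcal B_N$.

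**Assumption 2.1** *The nonempty closed set $E$ is a union of closed balls of a fixed radius $\ell>0$. The signal $x_*\in L^2(\mathbb R^d)$ has decay rate $a$.*

Summing the pieces $(P_{N+1}-P_N)x_*$ shows that $x_*$ is holomorphic for $|\operatorname{Im}z|<a$ and that

$$\|x_*-P_Nx_*\|_\infty\le e^{-aN+o(N)}. \tag{2.1}$$

Fix $\eta>0$ and $\tau>1$. For a noise level $\delta>0$, let $M=M(\delta)$ be the least positive integer with $\varepsilon_M\le(\tau-1)\delta$. Then $\delta=e^{-aM+o(M)}$ as $\delta\to0$.

We describe the samples by a measure $\mu$ on $E$, which may depend on $\delta$. The operator $T_N:\mathcal B_N\to L^2(\mu)$ is restriction.

**Assumption 2.2** *For all small $\delta$, the measure $\mu$ and the data $y^\delta\in L^2(\mu)$ satisfy:*

*(i) $\|T_N\|\le1$ for $N\le M$;*

*(ii) $\|y^\delta-T_NP_Nx_*\|\le\delta+\varepsilon_N$ for $N\le M$;*

*(iii) $\mu(B)\ge c_0|B|$ for all closed balls $B\subset E$ of radius at least $h$. Here $c_0>0$ is fixed, and $h=h(\delta)\ge0$ satisfies $h\log^2(1/\delta)\to0$.*

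The simplest example is Lebesgue measure on $E$, with $\|y^\delta-x_*\|_{L^2(E)}\le\delta$. The Landweber method at a fixed level is then the Gerchberg–Papoulis iteration [12].

Irregular samples (1.1) with adaptive weights [5] are also covered. Suppose that each point of $E$ is within $h/2$ of some $t_j$, where $h>0$ is as in (iii). Let $w_j$ be the volume of the part of $E$ nearest to $t_j$, and give $t_j$ the mass $e^{-2d}w_j$. Then (iii) holds with $c_0=e^{-2d}2^{-d}$. By Taylor's formula and Bernstein's inequality,

$$\sum_jw_j|f(t_j)|^2\le\int\sup_{|s|\le h}|f(t+s)|^2\,dt\le e^{2dNh}\|f\|^2,\qquad f\in\mathcal B_N .$$

This gives $\|T_N\|\le 1$ up to level $K=\lfloor1/h\rfloor$, which exceeds $M$ for small $\delta$. Summation over the higher levels gives $\|x_*-P_Kx_*\|_{L^2(\mu)}=o(\delta)$. So (ii) holds if, for instance, the noise has norm at most $\delta/2$ in $L^2(\mu)$.

The stopping rules of [15] use one of the two functions

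$$\rho(s)=2(1+\eta)s\quad\text{(linear rule)},\qquad \rho(s)=\sqrt{2(1+\eta)s\|y^\delta\|}\quad\text{(square root rule)}.$$

We set $\rho_N=\rho(\delta+\varepsilon_N)$, and

$$\alpha=a\ \text{ for the linear rule},\qquad \alpha=a/2\ \text{ for the square root rule}.$$

**Algorithm 2.3** *Choose a first level $N_0\ge1$ and the initial guess $0$.*

*At level $N$: Apply the Landweber method $x_{k+1}=x_k+T_N^*r_k$, or the conjugate gradient method for the normal equation (CGNE), to $T_Nx=y^\delta$. Here $r_k=y^\delta-T_Nx_k$. Stop at the first $k\ge0$ with $\|r_k\|\le\rho_N$.*

*From level $N$ to level $N+1$: If $\|r_k\|\le\rho(\tau\delta)$, return $x^\delta=x_k$. Otherwise pass on $x_k$ or, if $k\ge1$, optionally $x_{k-1}$, as the next initial guess.*

In [15] the iterate $x_{k-1}$ is passed on. The Landweber method is combined there with the linear rule and CGNE with the square root rule, while CGNE with the linear rule appears only in the experiments. Our proofs cover all combinations. They are unchanged if the final criterion is tested after every step.

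We always take $\delta$ so small that $M\ge N_0$. Let $\bar x_N$ be the vector passed on from level $N$. Put $\bar x_N=0$ for $N<N_0$, and $\bar x_N=x^\delta$ from the final level on.

A level is *active* if at least one step is made there. Residual norms never increase, so $\|y^\delta\|>\rho_N$ at an active level. For both rules this implies

$$\rho_N\ge2(1+\eta)(\delta+\varepsilon_N)\qquad\text{at active levels}. \tag{2.2}$$

The next estimate uses an identity of the type found in Hanke [6], applied to a whole level instead of a single step.

**Proposition 2.4** *Let Assumptions 2.1 and 2.2 hold. Then Algorithm 2.3 ends at a level $\le M$. There are $z_N\in L^2(\mu)$, zero unless $N$ is active, such that $\bar x_N-\bar x_{N-1}=T_N^*z_N$ and, for all $n$,*

$$\|x_*-\bar x_n\|^2+\frac{\eta}{1+\eta}\sum_{N\le n}\rho_N\|z_N\|\le\|x_*\|^2 . \tag{2.3}$$

**Proof:** At an active level $N\le M$, the distance from $y^\delta$ to the range of $T_N$ is less than $\rho_N$, by (ii) and (2.2). The Landweber residual norms converge to this distance. Those of CGNE are no larger, and CGNE can break down only when the distance is attained. So each level ends. Since $\rho_M\le\rho(\tau\delta)$, the algorithm ends by level $M$.

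Let $k\ge1$ be at most the stopping index of an active level. The recursions of both methods give

$$x_k=x_0+T_N^*z,\qquad z=\sum_{j<k}c_jr_j,\qquad c_j\ge0 .$$

For the Landweber method, $\langle r_i,r_j\rangle=\langle(I-T_NT_N^*)^{i+j}r_0,r_0\rangle$. For CGNE, the minimal residual property gives $\langle r_i,r_j\rangle=\|r_{\max(i,j)}\|^2$. In both cases

$$0\le\langle r_i,r_j\rangle\le\langle r_0,r_j\rangle .$$

With $c=\sum c_j$ we obtain

$$\|z\|^2\le c\langle z,r_0\rangle,\qquad \langle z,r_0\rangle\ge\sum_{j<k} c_j\|r_j\|^2\ge c\|r_{k-1}\|^2,\qquad\langle z,r_k\rangle\ge0 .$$

Hence $\langle z,r_0+r_k\rangle\ge\|z\|\,\|r_{k-1}\|\ge\rho_N\|z\|$. By (ii) and (2.2),

$$\|x_*-x_0\|^2-\|x_*-x_k\|^2=\langle z,r_0+r_k\rangle-2\langle z,y^\delta-T_NP_Nx_*\rangle\ge\frac{\eta}{1+\eta}\rho_N\|z\| .$$

Summation over the levels gives (2.3). $\Box$

We also need two consequences of the density of the samples. Fix a ball $B'$ of radius $\ell/2$ that is concentric with one of the balls forming $E$.

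**Lemma 2.5** *Let Assumptions 2.1 and 2.2 hold.*

*(a) For each $A>0$ there is $C$ such that, for small $\delta$, $1\le N\le M$ and $f\in\mathcal B_N$,*

$$\sup_E|f|\le CN^d\|T_Nf\|+e^{-AN}\|f\|_\infty .$$

*(b) $\liminf_{\delta\to0}\|y^\delta\|^2\ge c_0\int_{B'}x_*^2\,dt>0$.*

**Proof:** (a) Let $B\subset E$ be a ball of radius $\ell$, and let $q$ be the Taylor polynomial of $f$ of degree $m$ at its centre. Cauchy's estimates on complex lines give $|f-q|\le2^{-m}e^{2\ell N}\|f\|_\infty$ on $B$. Choose $m=O(N)$ so that this is at most $\theta:=e^{-AN}\|f\|_\infty/3$.

Let $R=\max_B|q|$. Kellogg's inequality [8] states that $|\nabla q|\le m^2R/\ell$ on $B$. Hence $|q|\ge R/2$ on a ball in $B$ of radius $\ell/(4m^2)$. This radius exceeds $h$ for small $\delta$, so (iii) gives $R/2-\theta\le CN^d\|T_Nf\|$. Since $\max_B|f|\le R+\theta$, the assertion follows.

(b) Let $f=P_Mx_*$ and fix $0<r\le\ell/2$. Once $h\le r$, Fubini's theorem and (iii) give

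$$\|T_Mf\|^2\ge\frac1{|B(0,r)|}\int_{B'}\int_{B(t,r)}f^2\,d\mu\,dt\ge c_0\int_{B'}\min_{B(t,r)}f^2\,dt .$$

Let $\delta\to0$, using (ii) and (2.1), and then let $r\to0$. The limit is positive because $x_*$ is analytic and nonzero. $\Box$

## 3 Convergence of the multi-level algorithm below the critical depth

### 3.1 The depth function

We measure the depth of a point by how small a band-limited function can be on $E$ while attaining its maximum at that point. This is an analogue of the question of Mhaskar and Saff [11] of where the supremum norm of a weighted polynomial lives.

**Definition 3.1** *Let $b\ge0$ and $N>0$. A function $f\in\mathcal E_N$ is $b$-admissible of type $N$ if $\|f\|_\infty\le1$ and $|f|\le e^{-bN}$ on $E$. For $t\in\mathbb R^d$ put*

$$D(t)=\sup\{b:\ |f(t)|=1\text{ for some $b$-admissible } f\text{ of some type}\},$$

$$\beta_b(t)=\inf\{-N^{-1}\log|f(t)|:\ N>0,\ f\text{ is $b$-admissible of type }N\}.$$

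Clearly $D=0$ on $E$, and $D$ decreases when $E$ grows. Powers of $b$-admissible functions are $b$-admissible. Multiplication by constants shows that

$$0\le\beta_b\le b,\qquad\beta_b\le\beta_{b+\theta}\le\beta_b+\theta\quad(\theta\ge0). \tag{3.1}$$

From now on, $G$ denotes the square of the Fourier transform of a smooth even probability density supported in $\{|\omega|\le1/2\}$. It is a Schwartz function in $\mathcal B_1$, and for some $c_1>0$

$$G(0)=1,\qquad0\le G(t)\le\exp\bigl(-c_1\min(1,|t|^2)\bigr). \tag{3.2}$$

**Lemma 3.2** *Let $E$ be as in Assumption 2.1. The functions $\beta_b$ and $D:\mathbb R^d\to[0,\infty]$ are continuous, and $\beta_b(t)=0$ if and only if $D(t)\ge b$.*

**Proof:** The assertions on $\beta_0$ are trivial, so let $b>0$. Let $f$ be $b'$-admissible of type $N$, with $b'\le b$. Restrict $f$ to a real line through the centre of a ball of $E$, and complexify this line. Let $g$ be the Green function of $\mathbb C\setminus[-\ell,\ell]$ with pole at infinity. On the ellipse $\{g=1\}$ the imaginary part has modulus at most $2\ell$. The maximum principle gives

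$$N^{-1}\log|f|\le-b'+(b+2\ell)g\qquad\text{on }\{g\le1\}.$$

Thus for $0<\theta<b/2$ there is $r\in(0,1]$, depending only on $b,\theta,\ell$, such that

$$|f(t)|\le e^{-(b'-\theta)N}\qquad\text{if }\operatorname{dist}(t,E)\le r. \tag{3.3}$$

Translating $f$ and using (3.1), we see that $\beta_b$ and $\min(D,b)$ vary by at most $\theta$ over distances $\le r$. This proves continuity.

If $D(t)\ge b$, then $\beta_{b'}(t)=0$ for all $b'<b$, and so $\beta_b(t)=0$ by (3.1).

Conversely, let $\beta_b(t)=0$ and put $\sigma=\frac12\theta\min(1,c_1r^2)$. There is a $b$-admissible $f$ of some type $N$ with $|f(t)|\ge e^{-\sigma N}$. By taking a power we may assume $N\ge1/\theta$. Let

$$F=f\,G(\cdot-t)^{\lceil\theta N\rceil}\in\mathcal E_{(1+2\theta)N}.$$

Outside $B(t,r)$ we have $|F|\le e^{-c_1r^2\theta N}<|F(t)|$. So $|F|$ attains its maximum at a point $t+s$ with $|s|\le r$. The function $F(\cdot+s)/\|F\|_\infty$ has modulus one at $t$, and by (3.3) it has modulus at most $e^{-(b-2\theta)N}$ on $E$. Hence $D(t)\ge(b-2\theta)/(1+2\theta)$. Let $\theta\to0$. $\Box$

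### 3.2 Convergence and stability

**Theorem 3.3** *Let Assumptions 2.1 and 2.2 hold. As $\delta\to0$, the output of Algorithm 2.3 satisfies*

$$|x^\delta(t)-x_*(t)|\le\delta^{\,\beta_\alpha(t)/a-o(1)}, \tag{3.4}$$

*where $o(1)$ is uniform in $t\in\mathbb R^d$. In particular, $x^\delta\to x_*$ at a Hölder rate on every compact subset of $\{D<\alpha\}$.*

**Proof:** Put $f_\delta=x^\delta-P_Mx_*=P_M(x^\delta-x_*)$. By (2.3), $\|f_\delta\|\le\|x_*\|$, so $\|f_\delta\|_\infty\le CM^{d/2}$. By (i) and (ii), $\|y^\delta\|\le\|x_*\|+\tau\delta$. The final stopping criterion therefore gives

$$\|T_Mf_\delta\|\le\rho(\tau\delta)+\tau\delta\le e^{-\alpha M+o(M)}.$$

By Lemma 2.5(a) there are numbers $\sigma_\delta\to0$ such that

$$e^{-\sigma_\delta M}f_\delta\ \text{ is $\alpha$-admissible of type }M. \tag{3.5}$$

Thus $|f_\delta(t)|\le e^{-(\beta_\alpha(t)-\sigma_\delta)M}$. Together with (2.1) and $\beta_\alpha\le a$, this proves (3.4). By Lemma 3.2, $\beta_\alpha$ has a positive minimum on each compact subset of $\{D<\alpha\}$. $\Box$

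## 4 Failure of the multi-level algorithm beyond the critical depth

By (2.3), the coefficients $z_N$ grow at most like $e^{\alpha N+o(N)}$. We test the iterates against band-limited functions that decay faster than $e^{-\alpha N}$ on $E$. A compactly supported test function has no exponentially accurate band-limited approximations. However, exponential smallness is needed only on $E$, and this can be arranged.

**Lemma 4.1** *Let $b>0$, $p\in\mathbb N$ and $\phi\in C_0^\infty(\{D>b\})$. There are $\phi_N\in\mathcal B_N$ and a constant $C$, depending only on $E,b,p,\phi$, such that for all $N\ge1$*

$$\|\phi-\phi_N\|\le CN^{-p},\qquad\|T_N\phi_N\|\le Ce^{-bN}.$$

*The second estimate holds for every measure on $E$ with $\|T_N\|\le1$.*

**Proof:** By a partition of unity it suffices to treat $\phi$ supported in a sufficiently small ball around a point $t_0$ with $D(t_0)>b$.

Choose $b<b'<b''<D(t_0)$ and a $b''$-admissible $f$ of type $\nu$ with $|f(t_0)|=1$. Take an integer $m$ so large that $2m\nu b''>nb'$, where $n=2m\nu+1$. Put

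$$F(t)=|f(t_0+t)|^{2m}G(t).$$

Then $F\in\mathcal B_n$, $0\le F\le G$ and $F(0)=1$. Since $F$ is uniformly continuous, there is $r>0$ with

$$F(t-s)\le e^{-b'n}\qquad(t\in E,\ |s-t_0|\le r). \tag{4.1}$$

Assume that $\phi$ is supported in $B(t_0,r)$.

Let $K_k=F^k/\int F^k\in\mathcal B_{kn}$. Since $F(t)\ge1-C|t|^2$, we have $\int F^k\ge ck^{-d/2}$. By (3.2),

$$K_k(t)\le Ck^{d/2}e^{-c_1(k-1)/\sqrt k}\,G(t)\qquad(|t|\ge k^{-1/4}).$$

Hence $\int|t|^jK_k\,dt\le C_jk^{-j/4}$ for all $j$. The functions $m_k(\xi)=\widehat K_k(k^{1/4}\xi)$ therefore have derivatives of each order bounded uniformly in $k$ and $\xi$. Also $m_k(0)=1$.

Let $q_k$ be the Taylor polynomial of $1/m_k$ at $0$ of degree $4p-1$. Its coefficients are bounded in $k$, and $|1-q_k(\xi)m_k(\xi)|\le C|\xi|^{4p}$ on $\mathbb R^d$. Define $\psi_k$ by

$$\widehat\psi_k(\omega)=q_k(k^{-1/4}\omega)\widehat\phi(\omega).$$

The functions $\psi_k$ are real, supported in $B(t_0,r)$ and bounded in $L^1$. By Plancherel's theorem, $\|\phi-\psi_k*K_k\|\le Ck^{-p}$. By (4.1),

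$$|\psi_k*K_k|\le Ck^{d/2}e^{-b'n(k-1)}\,(|\psi_k|*F)\qquad\text{on }E.$$

The functions $|\psi_k|*F$ form a bounded set in $\mathcal B_n$. So we may take $\phi_N=\psi_k*K_k$ with $k=\lfloor N/n\rfloor$ for $N\ge n$, and $\phi_N=0$ for $N<n$. $\Box$

The next result controls all levels above $n$ at once.

**Proposition 4.2** *Let Assumptions 2.1 and 2.2 hold. Let $s>0$, $p\in\mathbb N$ and $\phi\in C_0^\infty(\{D>s\})$. If $n\ge1$, $\kappa>0$ and*

$$\rho_N\ge\kappa e^{-sN}\qquad\text{for all }N>n, \tag{4.2}$$

*then*

$$|\langle x^\delta-\bar x_n,\phi\rangle|\le C\Bigl(\|x_*\|+\frac{1+\eta}{\eta\kappa}\|x_*\|^2\Bigr)n^{-p},$$

*where $C$ depends only on $E,s,p,\phi$.*

**Proof:** Choose $b>s$ with $D>b$ on the support of $\phi$, and choose $q>1$ with $qs<b$. Let $\phi_N$ be as in Lemma 4.1. Put $n_0=n$ and $n_{j+1}=\lceil qn_j\rceil$.

Then $x^\delta-\bar x_n$ is the sum of the vectors $\Delta_j=\bar x_{n_{j+1}}-\bar x_{n_j}$ with $n_j<M$. For each of these,

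$$\langle\Delta_j,\phi\rangle=\langle\Delta_j,\phi-\phi_{n_j}\rangle+\sum_{n_j<N\le n_{j+1}}\langle z_N,T_{n_j}\phi_{n_j}\rangle .$$

By (2.3) and (4.2),

$$\|\Delta_j\|\le2\|x_*\|,\qquad\sum_{n_j<N\le n_{j+1}}\|z_N\|\le\frac{1+\eta}{\eta\kappa}\|x_*\|^2e^{s(qn_j+1)}.$$

Therefore

$$|\langle\Delta_j,\phi\rangle|\le C\|x_*\|n_j^{-p}+C\frac{1+\eta}{\eta\kappa}\|x_*\|^2e^{-(b-qs)n_j}.$$

Since $n_j\ge q^jn$, summation over $j$ proves the assertion. $\Box$

We say that the algorithm *fails on* an open set $U$ for the signal $x_*$ if there is $\phi\in C_0^\infty(U)$ such that

$$\liminf_{\delta\to0}|\langle x^\delta-x_*,\phi\rangle|>0$$

for all data satisfying Assumption 2.2 with the given $c_0$. Noise-free data are included. No sequence of outputs with $\delta\to0$ then converges to $x_*$ on $U$, even in the sense of distributions.

**Theorem 4.3** *Let Assumptions 2.1 and 2.2 hold, and let $\phi\in C_0^\infty(\{D>\alpha\})$ and $p\in\mathbb N$. There is $C$, independent of $n$, $N_0$ and the data, such that*

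$$\limsup_{\delta\to0}|\langle x^\delta-\bar x_n,\phi\rangle|\le Cn^{-p},\qquad\limsup_{\delta\to0}|\langle x^\delta,\phi\rangle|\le CN_0^{-p}. \tag{4.3}$$

*For each open ball $U\subset\{D>\alpha\}$, the algorithm fails on $U$ for all sufficiently large $N_0$. If $\{D=\alpha\}$ has measure zero, then for every $\psi\in L^2(\mathbb R^d)$*

$$\lim_{N_0\to\infty}\ \limsup_{\delta\to0}\ \bigl|\langle x^\delta-x_*1_{\{D<\alpha\}},\psi\rangle\bigr|=0 . \tag{4.4}$$

**Proof:** Choose $s>\alpha$ with $D>s$ on the support of $\phi$. By (1.2) and Lemma 2.5(b), there is $\kappa>0$ such that $\rho_N\ge\kappa e^{-sN}$ for all $N$ and all small $\delta$. Proposition 4.2 gives the first estimate in (4.3). The second follows from $\bar x_{N_0-1}=0$ if $N_0\ge2$, and from $\|x^\delta\|\le2\|x_*\|$ if $N_0=1$.

Since $x_*$ is analytic and nonzero, some $\phi\in C_0^\infty(U)$ has $\langle x_*,\phi\rangle\ne0$. So (4.3) implies failure on $U$ for large $N_0$.

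By Theorem 3.3 and (4.3), the limit (4.4) holds for $\psi\in C_0^\infty(\{D\ne\alpha\})$. These functions are dense in $L^2$, and the outputs are bounded. $\Box$

Failure also occurs when the algorithm starts at the lowest level.

**Theorem 4.4** *Let $E$ be as in Assumption 2.1, and fix $N_0$, $\eta$, $\tau$, the iteration and the rule. Let $x^0$ have decay rate $a$, and let $U\subset\{D>\alpha\}$ be an open ball. There are band-limited functions $v$ of arbitrarily small norm such that the algorithm fails on $U$ for $x_*=x^0+v$.*

**Proof:** Let $0<\theta\le1$ be so small that $4\theta\le\|x^0\|_{L^2(B')}$. Put $R=\|x^0\|+2$ and $Z=R^2/(\eta\theta)$.

We first choose the test function. The centre $t_0$ of $U$ is not in $E$. So a suitable multiple $W$ of $1-G(\cdot-t_0)$ satisfies

$$W\in\mathcal E_1,\qquad W(t_0)=0,\qquad W\ge1\text{ on }E.$$

Take $\chi\in C_0^\infty$ with $\|\chi\|=1$, and let $\phi^\lambda(t)=\lambda^{-d/2}\chi((t-t_0)/\lambda)$. Then

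$$\|WP_N\phi^\lambda\|=\|W(t_0+\lambda\,\cdot)\,P_{\lambda N}\chi\| .$$

The set $\{P_\nu\chi:\nu>0\}$ is relatively compact in $L^2$. The operators of multiplication by $W(t_0+\lambda\,\cdot)$ are uniformly bounded and tend strongly to zero as $\lambda\to0$. Hence the displayed norm tends to zero uniformly in $N$. Also $\phi^\lambda\to0$ weakly. We can thus fix $\phi=\phi^\lambda\in C_0^\infty(U)$ with

$$Z\sup_N\|WP_N\phi\|\le\theta/8,\qquad|\langle x^0,\phi\rangle|\le\theta/8 .$$

Let $g_n$ be a unit vector in $\mathcal B_{n+1}\ominus\mathcal B_n$, and put

$$v=\theta(P_n\phi+g_n).$$

Then $\|v\|\le2\theta$ and $\|x_*\|\le R$. For large $n$ we have $\langle v,\phi\rangle\ge7\theta/8$, and the truncation errors of $x_*$ satisfy $\varepsilon_N\ge\theta/2$ for all $N\le n$.

*Levels up to $n$.* By (2.2) and (2.3), $\sum_{N\le n}\|z_N\|\le Z$. As soon as $M>n$, we have for $N\le n$

$$\|T_NP_N\phi\|\le\|T_{N+1}(WP_N\phi)\|\le\|WP_N\phi\| .$$

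Hence

$$|\langle\bar x_n,\phi\rangle|=\Bigl|\sum_{N\le n}\langle z_N,T_NP_N\phi\rangle\Bigr|\le\theta/8 .$$

*Levels above $n$.* Here $x_*$ and $x^0$ have the same truncation errors. Moreover $\|x_*\|_{L^2(B')}\ge\frac12\|x^0\|_{L^2(B')}$. Choose $s>\alpha$ with $D>s$ on the support of $\phi$. By Lemma 2.5(b), condition (4.2) holds for small $\delta$ with a constant $\kappa$ independent of $n$. For large $n$, Proposition 4.2 gives

$$\limsup_{\delta\to0}|\langle x^\delta-\bar x_n,\phi\rangle|\le\theta/8 .$$

Together these estimates yield $\liminf_{\delta\to0}\langle x_*-x^\delta,\phi\rangle\ge\theta/2$. $\Box$

**Remark 4.5** The failure is not caused by a lack of information. Let $\mu$ be Lebesgue measure on $E$, let $0<a'<a$, and let $H$ be the Hilbert space with norm $\|e^{a'|\omega|}\widehat x\|$. Then $x_*\in H$, and restriction to $E$ is bounded and injective on $H$. The ordinary Landweber method in $H$, with the discrepancy principle, therefore converges to $x_*$ in $H$, and hence uniformly on $\mathbb R^d$ (see [4]).

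## 5 Reconstructing a signal across an edge and inside a hole

We now compute the depth for three sets. In the last two rows $\gamma>0$. For the half-space we put $\gamma=0$.

| $E$ | coordinate $\lambda(t)$ | $Q_L(s)$ | range of $L$ |
|---|---|---|---|
| half-space $\{t_1\le0\}$ | $t_1$ | $(s-L)/s$ | $L>0$ |
| ball $\{\lvert t\rvert\le\gamma\}$ | $\lvert t\rvert$ | $(s^2-L^2)/(s^2-\gamma^2)$ | $L>\gamma$ |
| exterior of a hole $\{\lvert t\rvert\ge\gamma\}$ | $\lvert t\rvert$ | $(s^2-L^2)/(s^2-\gamma^2)$ | $0<L<\gamma$ |

Define

$$b(L)=\Bigl|\int_\gamma^L\sqrt{|Q_L(s)|}\,ds\Bigr| .$$

This function is continuous and increases strictly as $L$ moves away from $\gamma$. For the hole it extends continuously to $b(0)=\gamma$. Integrals of this type are familiar from the asymptotics of prolate spheroidal functions [16].

**Theorem 5.1** *For each of the three sets, $D(t)=b(\lambda(t))$ for $t\notin E$. If $\lambda(t)$ lies between $\gamma$ and $L$, then*

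$$\beta_{b(L)}(t)=\Bigl|\int_{\lambda(t)}^L\sqrt{|Q_L(s)|}\,ds\Bigr| . \tag{5.1}$$

**Proof:** Write $b=b(L)$ and first let $d=1$. Put

$$S=\{s\in\mathbb R:Q_L(s)<0\},\qquad\Omega=(\mathbb C\setminus\mathbb R)\cup S.$$

*The extremal function.* In the upper half-plane $Q_L$ omits $(-\infty,0]$. Using the principal square root, define there

$$u(z)=\operatorname{Im}\int_L^z\sqrt{Q_L(s)}\,ds,$$

and extend $u$ by continuity and by $u(\bar z)=u(z)$. This function is harmonic off the real axis. Its Laplacian is the nonnegative measure $2\operatorname{Re}\sqrt{Q_L(s)}\,ds$ on the axis. So $u$ is subharmonic on $\mathbb C$ and harmonic in $\Omega$.

Integration along the axis, together with symmetry in the last two cases, gives the boundary values. We have $u=-b$ on $E$ and $u=0$ on $\mathbb R\setminus(E\cup S)$. On $S$, the function $-u$ equals the right side of (5.1).

At infinity $\sqrt{Q_L(z)}=1+c/z+O(|z|^{-2})$ with $c$ real. Hence $u$ is uniformly continuous and $u-|\operatorname{Im}z|$ is bounded. The maximum principle in each half-plane gives $u\le|\operatorname{Im}z|$.

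*Lower bound for $\beta_b$.* Let $f$ be $b$-admissible of type $N$. Then $N^{-1}\log|f|-u$ is subharmonic and bounded above in $\Omega$, and nonpositive at all finite boundary points. By the extended maximum principle it is nonpositive. Thus $\beta_b\ge-u$ on $\mathbb R$.

*Upper bound for $\beta_b$.* We use the following case of [7, Theorem 15.1.3]. If $\varphi$ is subharmonic on $\mathbb C$ and $|\varphi(\zeta)-\varphi(\zeta')|<\Lambda$ for $|\zeta-\zeta'|<1$, then there is an entire $g$ with

$$g(0)=e^{\varphi(0)/2},\qquad\int_{\mathbb C}|g|^2e^{-\varphi}(1+|\zeta|^2)^{-3}\le Ce^\Lambda,$$

where $C$ is an absolute constant.

Let $t\in\mathbb R$ and $\theta>0$. Choose $r$ so that $u$ varies by less than $\theta$ over distances $\le r$, and take $\varphi(\zeta)=2Nu(t+r\zeta)$. The mean value inequality on unit discs gives

$$|g(\zeta)|\le C(1+|\zeta|)^3e^{N(u(t+r\zeta)+2\theta)}.$$

Consequently the function

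$$f(z)=g\Bigl(\frac{z-t}r\Bigr)\Bigl(\frac{\sin(z-t)}{z-t}\Bigr)^3$$

satisfies $f(t)=e^{Nu(t)}$ and $|f(z)|\le C_\theta e^{N(u(z)+2\theta)+3|\operatorname{Im}z|}$. After division by $C_\theta e^{2N\theta+3b}$, it is $b$-admissible of type $N+3$. Letting $N\to\infty$ and then $\theta\to0$ gives $\beta_b(t)\le-u(t)$. This proves (5.1) for $d=1$.

*Higher dimensions.* Restriction to the line through $t$ normal to $\partial E$ gives the lower bound for $\beta_b$. For the upper bound, let $f$ be admissible in one variable. For the half-space we use $f(z_1)$.

In the radial cases we square the even or the odd part of $f$, whichever is larger in modulus at $\lambda(t)$. This gives an even admissible function $F$ of twice the type, with $|F(\lambda(t))|\ge|f(\lambda(t))|^2/4$. The factor $4$ is immaterial if $f$ is first replaced by a high power. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, the entire function $F(\sqrt{z\cdot z})$ is admissible in $d$ variables.

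*The depth.* By (5.1) and Lemma 3.2, $D(t)\ge b(\lambda(t))$. They also give $D(t)<b(L)$ whenever $L$ is farther from $\gamma$ than $\lambda(t)$. Continuity completes the proof, also at the centre of the hole. $\Box$

For the half-space we obtain $D(t)=\pi t_1/2$ for $t_1>0$. The algorithm therefore reaches exactly the distance $2\alpha/\pi$. With the linear rule, the exponent in (3.4) is

$$\frac2\pi\Bigl(\arccos\sqrt s-\sqrt{s(1-s)}\Bigr),\qquad s=\frac{\pi t_1}{2a}\in[0,1].$$

For the hole, the maximal depth is $D(0)=\gamma$. If $\gamma<\alpha$, the output converges uniformly on $\mathbb R^d$. If $\gamma>\alpha$, Theorems 4.3 and 4.4 apply to the concentric ball of radius $L$, where $b(L)=\alpha$.

It was observed in [15] that CGNE gives better reconstructions with the linear rule than with the square root rule. In the present setting, this change exactly doubles both the reach across an edge and the critical radius of a hole.

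The constant $\pi/2$ is common to all sufficiently regular boundaries.

**Corollary 5.2** *For $E$ as in Assumption 2.1, $\operatorname{dist}(t,E)\le D(t)<\infty$. Suppose in addition that each boundary point of $E$ lies on the boundary of an open ball of radius $\ell$ disjoint from $E$. Then, as $\operatorname{dist}(t,E)\to0$,*

$$D(t)=\frac\pi2\operatorname{dist}(t,E)+O(\operatorname{dist}(t,E)^2).$$

**Proof:** For the first assertion, compare $E$ with the exterior of the hole $B(t,\operatorname{dist}(t,E))$ and with a ball contained in $E$. For the second, compare with the interior and exterior balls at a point of $E$ nearest to $t$. In both cases

$$|Q_L(s)|=\frac{|L-s|}{|s-\ell|}\bigl(1+O(|L-\ell|)\bigr)$$

on the interval of integration. Hence $b(L)=\frac\pi2|L-\ell|+O(|L-\ell|^2)$. $\Box$

Finally we show that the exponent in Theorem 3.3 cannot be raised in the one-dimensional examples. The reason is that a better rate would carry the reconstruction beyond the critical depth.

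**Theorem 5.3** *Let $d=1$, let $E$ be one of the three sets, and let Assumptions 2.1 and 2.2 hold. For the hole assume $\alpha<\gamma$. Let $0<D(t)<\alpha$, let $J$ be a neighbourhood of $t$, and let $\theta>0$. If $N_0$ is sufficiently large, then for all small $\delta$*

$$\sup_J|x^\delta-x_*|\ge\delta^{(\beta_\alpha(t)+\theta)/a}. \tag{5.2}$$

*For any fixed $N_0$, the same holds after a suitable arbitrarily small band-limited perturbation of $x_*$.*

**Proof:** Choose $L$ with $b(L)=\alpha$, and let $u,S,\Omega$ be as in the proof of Theorem 5.1. By decreasing $\theta$ and $J$, we may assume that $\beta_\alpha(t)+\theta<a$ and that $J\subset S$ is a compact interval on which $-u\le\beta_\alpha(t)+\theta/4$.

Let $\omega$ be the harmonic measure of $J$ in $\Omega\setminus J$, extended continuously to $\mathbb C$. Near $L$ this domain is a slit disc. The square root map and Hopf's lemma show that the mean of $\omega$ over $|z-L|=r$ is at least $c\sqrt r$ for small $r$. The mean of $u$ is at most $r$.

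So for some small $r$, the Poisson integral of $u-\theta\omega/2$ over this circle is negative at $L$. It is then at most $-c'<0$ on a real neighbourhood $V$ of $L$. Neither $V$ nor $c'$ depends on $N_0$ or on the signal.

Suppose that (5.2) is false along a sequence $\delta\to0$. With the notation of (3.5), put $v_\delta=M^{-1}\log|f_\delta|-\sigma_\delta$. Then $v_\delta\le u$ on $\mathbb C$. By (2.1) and the supposition, eventually $v_\delta\le u-\theta/2$ on $J$. The extended maximum principle gives

$$v_\delta\le u-\theta\omega/2\qquad\text{on }\mathbb C.$$

Since $v_\delta$ is subharmonic, $v_\delta\le-c'$ on $V$. Hence $x^\delta\to x_*$ uniformly on $V$ along the sequence. But $V$ contains an interval on which $D>\alpha$. This contradicts Theorem 4.3 in the first case and Theorem 4.4 in the second. $\Box$

**Remark 5.4** In general one cannot increase the reach by demanding faster decay of the residuals while keeping the iterates bounded. Let $E=(-\infty,0]$ with Lebesgue measure. Suppose that $x_N\in\mathcal B_N$ is bounded in $L^2(\mathbb R)$ and that $\|x_N-x_*\|_{L^2(E)}\le Ce^{-bN}$ for all $N$, with $b>a$.

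By Lemma 2.5(a) and the proof of Theorem 5.1 with $b(L)=b$, the series $\sum(x_{N+1}-x_N)$ converges locally uniformly on $\{u<0\}$. So $x_*$ extends holomorphically to this set. Since $u(s+iy)\to|y|-b$ as $s\to-\infty$, the set contains $-j+ia$ for all large $j$. This is impossible for

$$x_*(t)=\sum_{j\ge0}\frac{2^{-j}}{a^2+(t+j)^2},$$

the field of a row of point sources at depth $a$, which has decay rate $a$.
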